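# WHEN TRANSIENCE PERCOLATES IN AN ECONOMY OF LEARNING AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents who learn by Arthur's calibrated algorithm form one another's environment, and so might keep one another from ever settling on an action. This paper determines the networks on which this can happen throughout the economy. They are exactly the *nonamenable* ones, in which every finite group of agents has a boundary proportional to its size. On an amenable network, whatever the local game, the typical agent settles within order $C^2\log C$ periods, where $1/C$ is the speed of learning. On every nonamenable network there is a local game in which each agent, with high probability, learns its part in a fully mixed Nash equilibrium. It holds to this for a time exponential in $C$, or forever if learning decelerates. The same criterion decides whether the replicator dynamics can have a stable fully mixed equilibrium, which no finite game permits.

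The paper also measures the spread of transience in finite economies. One agent free to follow any rule can keep order $C^2$ learners unsettled, up to logarithms, and no more.

## INTRODUCTION

When we populate a model with learning agents, we usually hope that the learning will come to an end and leave something we can study at rest. For a single agent facing a fixed problem this is a reasonable hope. In an economy it is less clearly so. Each agent's problem is made up of the behavior of other agents, and while they keep changing their minds it has cause to change its own.

Arthur (1990) raises this possibility at the close of the paper in which he fits a reinforcement algorithm to human choices. He argues that such learning has a characteristic time. He then suggests, in a final footnote, that one unsettled part of the economy may unsettle the next, so that transience percolates. If so, a learning time measured in the laboratory may say little about the learning time of an economy.

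Can transience sustain itself in this way? Later work on the algorithm has dealt with single decision problems and with games among finitely many players.[1] For finite games there is also a well-established principle: learning of this general type cannot make a mixed equilibrium stable.[2] But that principle concerns all the players taken together. It does not say what happens when every group of agents can pass its instability on to others.

I show here that the answer depends on a single geometric property of the network along which agents interact. If the network contains groups with relatively small boundaries, as a lattice does, nearly all their members settle, however the payoffs are chosen. If it contains no such groups, as a branching tree does not, there are payoffs under which transience persists everywhere. In that case the principle fails too, and a fully mixed equilibrium can be stable. The dividing property is known in mathematics as amenability.[3] As far as I know, it has not previously been connected with the stability of learning in games.

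Section 2 sets up the economy and states the criterion. Section 3 gives quantitative versions of its two halves. Section 4 asks how much transience one unconstrained agent can cause in a finite economy. The proofs are in the Appendix.

---

[1] The algorithm is of linear reward-inaction type. Börgers and Sarin (1997) relate its constant-step form to the replicator dynamics. Posch (1997) shows that with square-summable steps it can cycle in 2×2 games. Hopkins and Posch (2005) and Lamberton, Pagès and Tarrès (2004) study lock-in to inferior actions.

[2] For the replicator dynamics see Eshel and Akin (1983) and Ritzberger and Weibull (1995). Flokas *et al.* (2020), Giannou, Vlatakis-Gkaragkounis and Mertikopoulos (2021), and Cauvin, Legacci and Mertikopoulos (2025) extend the principle to regularized learning, with and without noise. Nicole, Sollich and Galla (2017) study fixation times in particular small games.

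[3] Hutchcroft, Rospuskova and Tamuz (2026) use a statistical version of amenability to study coordination through local communication. Closer in spirit to the present result is Bartholdi's (2010) characterization of amenable groups by the behavior of cellular automata.

---

## 2. AN ECONOMY OF CALIBRATED AGENTS

### A. The Agents

There are finitely or countably many agents, each with at least two and at most $k$ actions. In period $t=1,2,\dots$ agent $i$ holds a probability vector $p^i_t$, and $p^i_1$ is strictly positive. The agents draw actions $a^i_t$ from these vectors, independently given the past. Agent $i$ receives a payoff $\Phi=\Phi^i_t(a_t)$, which depends on its own current action and on those of finitely many other agents, its *contacts*. It then updates by Arthur's rule,

$$p^i_{t+1}=(1-\alpha)\,p^i_t+\alpha\,e(a^i_t),\qquad \alpha=\frac{\Phi}{Ct^{\nu}+\Phi},\tag{1}$$

where $e(a)$ is the unit vector for action $a$. The parameter $C$ governs the speed of learning and $\nu\in[0,1]$ its deceleration. Arthur's estimate from human data is $\nu=0$.

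I make two assumptions throughout.

(A1) Payoffs lie between positive constants $\underline\Phi$ and $\overline\Phi$, and $C\ge\overline\Phi$.

(A2) The payoff tables $\Phi^i_t(\cdot)$ may be random and may shift over time in any manner. But they are exogenous: the whole array is independent of the devices with which the agents randomize.

Agent $i$'s *settling time* $\tau_i$ is the first period from which it always takes the same action, with $\tau_i=\infty$ if there is none. Its *learning time* is the median of $\tau_i$. The action on which it settles need not be a best reply.

### B. The Network

A *network* is a connected graph of bounded degree whose vertices are the agents. An economy on it is *local* if, for some $R$, every agent's contacts lie within distance $R$. A *local game* is a local economy whose payoff tables are nonrandom and constant over time.

The network is *amenable* if it has finite nonempty sets $\Lambda_n$ such that the number of outside agents adjacent to $\Lambda_n$ is $o(|\Lambda_n|)$. Such sets form a *Følner sequence*. Finite networks are amenable, and so are lattices of any dimension. Regular trees of degree three or more are not.

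### C. The Criterion

For small steps, the expected motion of (1) in a local game follows the replicator dynamics

$$\dot p^i(a)=p^i(a)\Big[\phi^i(a)-\sum_b p^i(b)\,\phi^i(b)\Big],\tag{2}$$

where $\phi^i(a)$ is the expected payoff to action $a$ against the others' current probabilities. Call a Nash equilibrium a *stable mixed equilibrium* if it meets two conditions. Its probabilities are bounded away from zero over all agents and actions. And the solutions of (2) that start in some sup-norm neighborhood converge to it, uniformly over agents and starting points.

**Theorem 1.** *The following properties of a network are equivalent.*

*(a) It is nonamenable.*

*(b) For some (equivalently, every) $\nu\in(0,\frac12)$, there is a local game, with a choice of $C$ and of initial probabilities, in which $\inf_i P\{\tau_i=\infty\}>0$.*

*(c) For $\nu=0$ there is a local game, with a choice of initial probabilities and a constant $c>0$, in which every agent's learning time exceeds $e^{cC}$ for all large $C$.*

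*(d) Some local game has a stable mixed equilibrium.*

The restrictions on $\nu$ have simple reasons. At $\nu=0$ an agent always has a chance, bounded away from zero, of repeating its favorite action forever. Everyone therefore settles eventually, and the issue is how soon. For $\nu>\frac12$ the network is beside the point. Even an isolated two-action agent with a constant payoff may never settle, because $E[p_t(1)p_t(2)]$ is multiplied by $1-\alpha^2$ in each period and so has a positive limit.

## 3. WHY GEOMETRY MATTERS

### A. Amenable Networks

Heuristically, there is an accounting constraint. In log-odds coordinates the motion (2) preserves volume, so it cannot gather up a spread of possible states. Random choice adds to the spread, at a rate of order $\alpha^2$ for each unsettled agent. A group can stay unsettled only if its outside contacts remove this addition, and each of them can convey at most $\log k$ units of information per period. A group with a small boundary cannot balance the account.

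To state the result, write

$$\delta_T=\frac{\underline\Phi}{CT^\nu+\underline\Phi},\qquad L_T=\Big\lceil Kk\,\delta_T^{-2}\log\frac{k}{\delta_T}\Big\rceil,\qquad n_T=\Big\lfloor\frac{T-1}{L_T}\Big\rfloor,\tag{3}$$

where $K$ is a sufficiently large absolute constant. Every step up to period $T$ lies in $[\delta_T,\frac12]$. If $\nu<\frac12$, then $n_T$ grows at least as fast as a multiple of $T^{1-2\nu}/\log T$.

**Theorem 2.** *Consider any local economy, with any initial probabilities.*

*(i) For every Følner sequence and every $T$,*

$$\limsup_{n\to\infty}\ \frac1{|\Lambda_n|}\sum_{i\in\Lambda_n}P\{\tau_i>T\}\le 4^{-n_T}.$$

*(ii) Suppose the number of agents within distance $r$ of some agent is at most $\exp O(r^\beta)$, where $0<\beta<1-2\nu$. Then with probability one every agent settles.*

At $\nu=0$, the typical member of a Følner set thus has learning time $O(C^2\log C)$. This holds even if its payoffs never stop shifting.

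### B. Nonamenable Networks

On a nonamenable network every agent can be given helpers of its own, who have helpers in their turn.[4] Let $\omega$ be a small absolute constant, fixed in the Appendix, and put $\lambda=\omega^3$ and $d=\lceil\omega^{-9}\rceil$. A *hierarchy* is a forest containing all the agents, in which each agent $q$ has a *team* $\mathcal S(q)$ of exactly $d$ subordinates and has at most one superior. Subordinates must lie within a fixed network distance of their superior.

Give each agent the actions $\pm1$, and let $m^i_t=2p^i_t(+1)-1$ be its mean action. Choose nonrandom *targets* with $|\theta^i_t|\le\omega^2$, and write $\tilde a^j=a^j-\theta^j_t$. An agent $i$ with superior $q$ is paid

$$\Phi^i_t=3+a^iH^i_t(a),\qquad H^i_t(a)=\lambda\tilde a^q-\frac1d\sum_{j\in\mathcal S(q),\ j\ne i}\tilde a^j-\frac\lambda d\sum_{j\in\mathcal S(i)}\tilde a^j .\tag{4}$$

If $i$ has no superior, the first two terms of $H^i_t$ are omitted. Payoffs lie in $[1,5]$, and $m=\theta_t$ is a fully mixed Nash equilibrium of the period-$t$ game.

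Each agent wants to match its superior, to differ from its teammates, and to differ from its subordinates. Congestion within a team quickly brings its average deviation from target to about $\lambda$ times the superior's. The superior, in avoiding the team, is then pushed against its own deviation. No agent's incentives depend directly on its own probabilities, yet every agent feels a restoring force.

**Theorem 3.** *Every nonamenable network carries a hierarchy. For each $\nu\in[0,1]$ and $\sigma\in(0,1)$ there are $\eta,c,\ell>0$ such that the following holds in the economy (4) for all large $C$. Suppose that for all $j$ and $t$,*

$$|m^j_1-\theta^j_1|\le\omega^6,\qquad |\theta^j_{t+1}-\theta^j_t|\le\frac{\eta}{Ct^\nu}.$$

*Let $T^*=\infty$ if $\nu>0$, and $T^*=e^{cC}$ if $\nu=0$. Then for each agent $i$, with probability at least $1-e^{-cC}$, we have for all $t\le T^*$*

$$|m^i_t|\le\tfrac12,\qquad\text{and}\qquad |m^i_t-\theta^i_t|\le\sigma\ \text{ whenever }\sum_{s<t}\frac1{Cs^\nu}\ge\ell .$$

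*The conclusion survives any disturbance of the payoffs of size at most $\eta$.*

With fixed targets, the agents learn a mixed equilibrium and stay near it. With slowly moving targets, they keep tracking it. The main difficulty in the proof is that among infinitely many agents, some will be unlucky and lock in at once. The hierarchy has to contain these failures.

*Example.* Take $0<\nu<\frac12$. On the square lattice every agent settles, in every local economy. On the three-regular tree there is a local game in which each agent, with high probability, never settles. Now join the two by one edge. The resulting network is amenable, yet the game on the tree can go on as before. This is why Theorem 2(i) speaks only of typical members of Følner sets.

---

[4] That nonamenability permits such "Ponzi schemes" is well known. See Block and Weinberger (1992) and, for the forests, Whyte (1999). The new step is to make learning agents operate one.

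---

## 4. FINITE ECONOMIES AND OUTSIDERS

A finite hierarchy has a bottom layer, where the scheme breaks down. Lasting transience in a finite economy must therefore have a source. Suppose that besides $N$ learners there are $N_0$ *outsiders*. An outsider has at most $k$ actions, but may choose among them by any rule based on the history and the payoff tables. It might be a market specialist, a regulator, or a fully rational player. Anyone may be a contact of anyone. How many learners can an outsider keep in motion?

**Theorem 4.** *(i) In every such economy, the expected number of learners with $\tau_i>T$ is at most*

$$N\,4^{-n_T}+54\,N_0\,\delta_T^{-2}\log k .$$

*(ii) Let $\nu=0$ and $C\ge3$. For every $N$ there is an economy with one outsider, two actions per agent and stationary random payoffs in $\{1,3\}$, with the following property. For every $T$, with probability at least*

$$1-2(N+T)\exp\Big(-\frac{C}{600\sqrt N}\Big),$$

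*all $N$ learners give both actions probability at least $\frac14$ in every period up to $T$.*

At $\nu=0$, part (i) says that once the initial term has died away, each outsider sustains at most $O(C^2)$ unsettled learners. Part (ii) says that one outsider can sustain order $C^2/\log^2C$ of them over any horizon polynomial in $C$. Transience thus has a multiplier, whose largest value is of order $C^2$ up to logarithms.[5]

---

[5] Part (i) resembles the data-rate theorems of control theory (Nair and Evans, 2004). Part (ii) uses the hyperbolic-cosine method of vector balancing (Spencer, 1977; see also Bansal and Spencer, 2020). Zhang, Du and Dong (2026) ask which strategies one player can steer regularized learners to.

---

## 5. CONCLUSIONS

Arthur's suggestion holds on exactly the nonamenable networks. On these, identical calibrated agents can hold one another unsettled for a time exponential in $C$, and can stabilize a fully mixed equilibrium. On amenable networks the typical learning time is at most of order $C^2\log C$, whatever the payoffs. The relaxation time of an economy therefore cannot be inferred from its agents' parameters alone.

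The results have limits. The criterion says where percolation is possible, not that every game there produces it. The constants are crude, so the bounds give orders of magnitude in $C$ and not numerical predictions at Arthur's estimate of 31.1. I have not settled part (b) of Theorem 1 at $\nu=\frac12$, nor found the exact rate of network growth at which exceptional agents first escape settling.

## APPENDIX

### A. Settling

For a probability vector $p$ write $h(p)=1-\max_a p(a)$. Given $\delta$, call agent $i$ *active* in period $t$ if $h(p^i_t)\ge\delta/4$.

The first lemma bounds the activity of a closed group. It plays a forward process against a backward one, an idea that goes back to Lyons and Zheng (1988). It is a discrete relative of the fact that incompressible drift cannot trap a diffusion for long (Berestycki *et al.*, 2010).

**Lemma 1.** *Let $0<\delta\le\frac12$, and let $L\ge4/\delta$ be an integer. Suppose $n$ agents start from strictly positive probabilities $x$ and update as in (1) in periods $0,\dots,L-1$. Suppose each step $\alpha\in[\delta,\frac12]$ is a nonrandom function of the agent, the period, and the current actions of these $n$ agents. Let $Z$ count the pairs $(i,t)$ with $1\le t\le L-1$ and $i$ active at $t$. Then*

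$$E\exp(\delta^2Z/36)\le(3L)^{kn}.$$

*Proof.* A sequence $\mathbf a$ of $L$ action profiles determines all the steps. It therefore carries any interior starting point $y_0$ along a path $y_0,\dots,y_L$ by injective affine maps. Put

$$\Pi=\prod_{i,t}y^i_t(a^i_t),\qquad \bar\Pi=\prod_{i,t}y^i_{t+1}(a^i_t),$$

where $0\le t<L$. Then $\Pi$ is the probability of $\mathbf a$ from the start $y_0$.

*Step 1: reversal.* On the simplex of an agent with $k_i$ actions, consider the measure $\mu(dy)=dy/\prod_b y(b)$. This is Lebesgue measure in the coordinates $\log(y(b)/y(1))$, $b\ne1$. The update $y'=(1-\alpha)y+\alpha e(a)$ multiplies both $dy$ and $\prod_{b\ne a}y(b)$ by $(1-\alpha)^{k_i-1}$. Hence $y(a)\mu(dy)=y'(a)\mu(dy')$. Writing $\mu$ also for the product measure over agents, we obtain for each $\mathbf a$

$$\Pi\,\mu(dy_0)=\bar\Pi\,\mu(dy_L).\tag{5}$$

*Step 2: two reweightings.* Define $\varphi(s)=s+\delta(1-s)$ and

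$$g(s)=\frac{s}{\varphi(s)}=1-\frac{\delta(1-s)}{\varphi(s)},\qquad f(s)=\frac1{g(\varphi(s))}=1+\frac{\delta(1-\delta)(1-s)}{\varphi(s)}.$$

The function $g$ is increasing, and a chosen action has $y'(a)\ge\varphi(y(a))$. Hence $f(y(a))\,g(y'(a))\ge1$.

With $J(y)=\sum_a y(a)(1-y(a))/\varphi(y(a))$, we have

$$A(y):=\sum_a y(a)f(y(a))=1+\delta(1-\delta)J(y),\qquad B(y):=\sum_a y(a)g(y(a))=1-\delta J(y).$$

So $0<B\le1$, $A\le2$ and $AB\le e^{-\delta^2J}$. Put

$$F=\prod_{i,t}\frac{f(y^i_t(a^i_t))}{A(y^i_t)},\qquad \bar F=\prod_{i,t}\frac{g(y^i_{t+1}(a^i_t))}{B(y^i_{t+1})}.$$

Pairing $A$ with $B$ at each intermediate time gives

$$F\bar F\ge2^{-n}\exp\Big(\delta^2\sum_i\sum_{t=1}^{L-1}J(y^i_t)\Big).\tag{6}$$

For fixed $y_0$ we have $\sum_{\mathbf a}\Pi F=1$, since $\Pi F$ is a product of normalized choice probabilities. For fixed $y_L$, the profile $a_{L-1}$ determines $y_{L-1}$, then $a_{L-2}$ determines $y_{L-2}$, and so on. Thus $\bar\Pi\bar F$ is the probability of $\mathbf a$ for a backward process, stopped if it leaves the open simplices. Hence $\sum_{\mathbf a}\bar\Pi\bar F\le1$, where the sum is over sequences whose backward path stays interior.

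*Step 3: nearby starting points.* Let $D_0$ be the cube of side $1/L$ centered at $x$ in the logarithmic coordinates. For $y_0\in D_0$, every ratio $y^i_0(a)/x^i(a)$ lies in $[e^{-1/L},e^{1/L}]$. These bounds persist when both points are carried along the same $\mathbf a$. So $\Pi$ is at least $e^{-n}$ times the probability of $\mathbf a$ from $x$.

Also, if $i$ is active at $t$ on the path from $x$, then $h(y^i_t)\ge\delta/8$. Dropping the likeliest action from the sum defining $J$ shows that $J\ge h/(2(h+\delta))$, which is then at least $1/18$. By (6),

$$F\bar F\ge2^{-n}e^{\delta^2Z/18},$$

where $Z=Z(\mathbf a)$ is computed from $x$.

Let $D_L$ be the set of endpoints reachable from $D_0$. If $i$ never takes action $a$, then $\log y^i_L(a)-\log x^i(a)$ lies in $[-1/L-L\log2,\ 1/L]$. Otherwise $\log y^i_L(a)$ lies in $[\log\delta-L\log2,\ 0]$. Both intervals have length at most $L$. Each logarithmic coordinate of $y_L$ therefore lies in a fixed union of four intervals of length $2L$. It follows that $\mu(D_L)/\mu(D_0)\le(8L^2)^{(k-1)n}$.

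*Step 4.* By Step 3, the Cauchy–Schwarz inequality, and (5),

$$
\begin{aligned}
e^{-n}\mu(D_0)\,Ee^{\delta^2Z/36}
&\le2^{n/2}\sum_{\mathbf a}\int_{D_0}\Pi\sqrt{F\bar F}\,d\mu\\
&\le2^{n/2}\Big(\sum_{\mathbf a}\int_{D_0}\Pi F\,d\mu\Big)^{1/2}\Big(\sum_{\mathbf a}\int_{D_0}\Pi\bar F\,d\mu\Big)^{1/2}\\
&\le2^{n/2}\mu(D_0)^{1/2}\mu(D_L)^{1/2}.
\end{aligned}
$$

The lemma follows because $e\sqrt2\,(8L^2)^{(k-1)/2}\le(3L)^k$. ◊

I now open the group to outside influence. Fix $T$, and put $\delta=\delta_T$, $L=L_T$ and $\Gamma=40\,\delta^{-2}\log k$. For a learner define

$$U^i_t=\min\Big\{1,\ \sqrt{4h(p^i_t)/\delta}\Big\}.$$

For an outsider put $U^i_t=1$. Let $u_i(t)=EU^i_t$. For a set $\Lambda$, let $\partial\Lambda$ be the set of its members' contacts that lie outside it.

**Lemma 2.** *Suppose $T>L$. For each learner, $u_i$ is nonincreasing on $[1,T]$ and $P\{\tau_i>T\}\le u_i(T)$. For every finite set $\Lambda$ of learners and every $t\le T-L$,*

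$$\sum_{i\in\Lambda}u_i(t+L)\le\frac14\sum_{i\in\Lambda}u_i(t)+\Gamma\sum_{j\in\partial\Lambda}u_j(t).\tag{7}$$

*Proof.* By (A2) we may condition on the payoff tables and treat them as nonrandom.

An active learner has $U=1$, which cannot rise. An inactive one takes its likeliest action with probability $1-h$, and $U$ is then multiplied by at most $1-\delta/2$. Since $h\le\delta U/4$, its next value of $U$ has conditional mean at most $(1-\delta/4)U$. So $u_i$ is nonincreasing, and

$$\sum_{s=t}^{T-1}E[U^i_s;\ i\text{ inactive at }s]\le\frac4\delta\,u_i(t).$$

Let $Z$ count the pairs $(i,s)$ with $i\in\Lambda$, $t<s<t+L$ and $i$ active at $s$. It follows that

$$(L-1)\sum_\Lambda u_i(t+L)\le\frac4\delta\sum_\Lambda u_i(t)+EZ.\tag{8}$$

To bound $EZ$, condition on the history before $t$, and let $b_i$ be learner $i$'s likeliest action at $t$. Generate its later choices from independent uniform variables $\zeta^i_s$, in such a way that it takes $b_i$ at $t+s$ exactly when $\zeta^i_s>1-p^i_{t+s}(b_i)$. *Mark* an agent if it is an outsider, or is active at $t$, or has

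$$\zeta^i_s\le(1-\delta)^s\,h(p^i_t)\quad\text{for some }0\le s<L.$$

The marks are independent, and their probabilities satisfy $0<\pi_i\le(U^i_t)^2$. By induction on $s$, an unmarked learner takes $b_i$ in all $L$ periods and stays inactive.

Suppose the marked sets are $I\subset\Lambda$ and $I'\subset\partial\Lambda$. The agents in $I'$ play one of at most $k^{L|I'|}$ action sequences, which I call scripts. For each script $\psi$, run the learners in $I$ on their own variables $\zeta$, with $I'$ following $\psi$ and each unmarked agent $j$ repeating $b_j$. Let $Z_\psi$ be the resulting count of active pairs. Before conditioning on the marks, this is a system of the kind in Lemma 1.

The true $Z$ equals one of the $Z_\psi$. Each $Z_\psi$ depends only on the variables $\zeta^i$ with $i\in I$, and these are conditioned on an event of probability $\prod_I\pi_i$. Hence

$$E\big[e^{\delta^2Z/36}\mid I,I'\big]\le k^{L|I'|}\,(3L)^{k|I|}\prod_{i\in I}\pi_i^{-1}.$$

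Apply Jensen's inequality, and average over the marks and the history. Since $\pi\log(1/\pi)\le\sqrt\pi$, we get

$$\frac{\delta^2}{36}\,EZ\le(k\log3L+1)\sum_\Lambda u_i(t)+L\log k\sum_{\partial\Lambda}u_j(t).$$

For a large enough absolute $K$ in (3), we have $L\ge10$ and

$$4/\delta+36\,\delta^{-2}(k\log3L+1)\le(L-1)/4.$$

Substituting in (8) gives (7).

Finally, the conditional probability that a learner ever departs, from period $T$ on, from its likeliest action at $T$ is at most

$$h(p^i_T)\sum_{s\ge T}\ \prod_{T\le r<s}(1-\delta_r).$$

For $s\ge T$ we have $1/\delta_{s+1}-1/\delta_s\le1/(T\delta_T)\le\frac12$, and therefore $1+2(1-\delta_s)/\delta_{s+1}\le2/\delta_s$. Iterating this bounds the sum by $2/\delta$. Since $\min\{1,2h(p^i_T)/\delta\}\le U^i_T$, the remaining claim follows. ◊

**Proof of Theorem 2.** We may assume $T>L$, since otherwise $n_T=0$.

(i) Degrees and the range of contacts are bounded, so $|\partial\Lambda_n|/|\Lambda_n|\to0$. Divide (7) by $|\Lambda_n|$, iterate it $n_T$ times from $t=1$, and let $n\to\infty$. The first two claims of Lemma 2 then give the result.

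(ii) The growth condition holds about every agent $o$, by connectedness. Let $\Lambda_r$ be the ball of radius $rR$ about $o$, so that $\partial\Lambda_r\subset\Lambda_{r+1}\setminus\Lambda_r$. Put

$$s_r(t)=\sum_{\Lambda_r}u_i(t),\qquad\epsilon=\frac1{4\Gamma},\qquad Q(t)=\sum_{r\ge0}(1+\epsilon)^{-r}s_r(t)<\infty.$$

We have $\sum_r(1+\epsilon)^{-r}(s_{r+1}-s_r)\le\epsilon Q$. So (7) yields $Q(t+L)\le Q(t)/2$, and therefore

$$P\{\tau_o>T\}\le2^{-n_T}Q(1).$$

The growth condition gives $\log Q(1)=O(\epsilon^{-\beta/(1-\beta)})=O(T^{2\nu\beta/(1-\beta)})$. This is $o(n_T)$ when $\beta<1-2\nu$. Let $T\to\infty$. ◊

**Proof of Theorem 4.** (i) Iterate (7) with $\Lambda$ the set of all learners. The boundary terms add up to at most $\frac43\Gamma N_0$.

(ii) Let all actions be $\pm1$, and let $b_t$ be the outsider's. Pay learner $i$ the amount $2+a^ib_t\varepsilon^i_t$, where the $\varepsilon^i_t$ are independent fair signs. Start every mean action at $m^i_1=0$. Each change $\Delta m^i$ is at most $6/C$ in size. Given the past, the current signs and $b_t$,

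$$E\,\Delta m^i=\gamma\,b_t\varepsilon^i_t\big(1-(m^i)^2\big),\qquad\gamma=\frac{C}{(C+1)(C+3)}\ge\frac3{8C}.$$

Let $c_0=1/300$ and $\kappa=c_0C/\sqrt N$. Put $\Psi=\sum_i\cosh\kappa m^i$ and $g_i=(1-(m^i)^2)\sinh\kappa m^i$. The outsider chooses $b_t$ to make $b_t\sum_i\varepsilon^i_tg_i\le0$. While all $|m^i|\le\frac12$, Khintchine's inequality gives

$$E\Big|\sum_i\varepsilon^i_tg_i\Big|\ge\Big(\frac13\sum_i g_i^2\Big)^{1/2}\ge\frac{\sum_i|g_i|}{\sqrt{3N}}\ge\frac{3(\Psi-N)}{4\sqrt{3N}}.$$

For $|y|\le1$ we have $\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x$. Hence, given the past,

$$E\,\Delta\Psi\le-\frac{c_0}{8N}(\Psi-N)+\frac{36c_0^2}{N}\Psi\le1 .$$

Stop when some $|m^i|$ first exceeds $\frac12$. At that moment $\Psi\ge\frac12e^{\kappa/2}$, while the stopped value at $T$ has mean at most $N+T$. Markov's inequality completes the proof. ◊

### B. Percolation

The first lemma is a standard matching argument.

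**Lemma 3.** *A nonamenable network carries a hierarchy.*

*Proof.* For some $\epsilon>0$, adding its neighbors enlarges every finite set by a factor of at least $1+\epsilon$. So for some $R$, the $R$-neighborhood of every finite set is at least $d+1$ times as large as the set.

Hall's theorem (Hall, 1948) says that a family of finite sets has distinct representatives if every $j$ of them together contain at least $j$ elements. Apply it to $d+1$ copies of each ball of radius $R$. This assigns to each agent $d+1$ agents within distance $R$, with no one assigned twice.

Each agent lies on at most one cycle of the assignment, counting loops. Remove one assignee from each agent, choosing the next agent on its cycle if it lies on one. What remains is a hierarchy. ◊

From here until the proof of Theorem 1, distances are measured in the hierarchy, and the constants in $O(\cdot)$ are absolute.

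Let $\gamma_t=1/(Ct^\nu)$, with $C$ so large that $\gamma_t\le\eta$. The function $H^i_t$ is affine and does not involve $a^i$. So (1) and (4) give

$$m^i_{t+1}-m^i_t=\gamma_t\big(1-(m^i_t)^2\big)H^i_t(m_t)+\gamma_t\xi^i_t+O(\gamma_t\eta).\tag{9}$$

Here $\xi^i_t$ is $(3+a^i_tH^i_t(a_t))(a^i_t-m^i_t)$ minus its conditional mean. The last term of (9) also absorbs any payoff disturbance of size $\eta$.

Divide time into blocks $[t_n,t_{n+1})$, with $t_0=1$, over which the $\gamma_t$ sum to $\eta_n\in[\eta,2\eta]$. Consider only blocks that begin by $T^*$. Call agent $i$ *unlucky* if $|\sum\gamma_t\xi^i_t|>\eta^2$ over some such block. The *faulty* agents form the smallest set that contains every unlucky agent and every agent with at least two faulty subordinates. All other agents are *sound*.

The next lemma shows that faults are rare.

**Lemma 4.** *Let $c_1=\eta^3/400$, $\chi=(d+2)^4$ and $c=c_1/(4\chi)$. For large $C$, each agent is faulty with probability at most $2e^{-2cC}$.*

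*Proof.* Given the past, $\xi^i_t$ has mean zero and lies in an interval of length 20. It depends only on the draws within distance 2 of $i$.

Take $l$ agents at mutual distance at least 5, and choose a block $n_i$ and a sign for each. Their variables $\xi^i_t$ are conditionally independent in each period. Hoeffding's lemma, applied period by period, shows that for any constants $s_i$,

$$E\exp\Big(\sum_i s_i\sum_{t\in\text{block }n_i}\gamma_t\xi^i_t\Big)\le\exp\Big(\sum_i100\,s_i^2\,\eta\,\gamma_{t_{n_i}}\Big).$$

Take $s_i=\pm\eta/(200\gamma_{t_{n_i}})$. The probability that all $l$ signed sums exceed $\eta^2$ is then at most $\prod_i\exp(-c_1Ct_{n_i}^\nu)$. Summing over blocks and signs, all $l$ agents are unlucky with probability at most

$$\Big(2\sum_{t\le T^*}e^{-c_1Ct^\nu}\Big)^l\le e^{-c_1Cl/2}$$

for large $C$. This holds both for $\nu>0$ and for $\nu=0$.

Any $l$ agents include at least $l/\chi$ at mutual distance 5 or more. So any $l$ distinct agents are all unlucky with probability at most $\rho^l$, where $\rho=e^{-2cC}$.

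A faulty agent is the top of a finite binary subtree of the hierarchy, possibly a single vertex, whose leaves are all unlucky. Let $w_j$ be the sum of $\rho^{\#\text{leaves}}$ over all binary subtrees of depth at most $j$ with a given top. Then $w_0=\rho$ and $w_{j+1}=\rho+\binom d2w_j^2$. Once $2d^2\rho\le1$, induction gives $w_j\le2\rho$ for all $j$. ◊

The rest of the argument is pathwise. Call a team *intact* if at most one of its members is faulty. Call an agent *regular* if it is sound and either has no superior or belongs to an intact team. A sound agent's own team is intact, and the sound members of an intact team are regular.

Put $v^i=m^i-\theta^i$ and $z^i=\operatorname{artanh}m^i-\operatorname{artanh}\theta^i$. For an intact team $\mathcal S(q)$, let $Y^q$ be the average of $z^j$ over its sound members. For a regular agent $i$ with superior $q$, let

$$X^i=z^i-Y^q,\qquad W^i=Y^i-\lambda z^i,$$

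with $X^i=z^i$ if there is no superior. Thus $X^i$ is the agent's departure from its teammates, and $W^i$ is its own team's error in following it. The *gauges at* $i$ are whichever of the following are defined:

$$\frac{Y^i}{4\omega^3},\qquad\frac{X^i}{\omega^2},\qquad\frac{4W^i}{\omega^5}.$$

The next lemma shows that the gauges contract. In the case $s=1$ it allows nearby faulty agents to behave arbitrarily.

**Lemma 5.** *There is an absolute $\omega\in(0,1/16]$ such that the following holds for every $\sigma\in(0,1)$ and all small enough $\eta$. Suppose that at the start of a block, all gauges within distance 3 of agent $i$ are at most $s$ in size. Suppose also that either $s=1$, or $\sigma\le s<1$ and all agents within distance 3 are regular. Then at the end of the block the gauges at $i$ are at most $(1-\eta\lambda^2/4)s$ in size.*

*Proof.* The gauges at $i$ are linear combinations of variables $z^j$, where $j$ is regular and is $i$ itself, a teammate, or a subordinate. Consider such a $j$, with superior $q$. All quantities below are evaluated at the start of the block.

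Let $l$ be $j$ or any regular agent entering $H^j$. The gauge bounds give $|z^l|\le2\omega^2s$. Since $|\theta^l|\le\omega^2$, it follows that

$$v^l=z^l\big(1+O(\omega^4)\big)=z^l+O(\omega^6s).$$

Agents that are not regular occur only when $s=1$. So $|v^l|\le2s$ for every agent entering $H^j$.

Let $M^q$ denote the average of $v$ over the whole team $\mathcal S(q)$. The teams $\mathcal S(q)$ and $\mathcal S(j)$ are intact, and $1/d\le\omega^9$. Hence $M^q=Y^q+O(\omega^6s)$ and $M^j=Y^j+O(\omega^6s)$. Therefore

$$H^j(m)=(\lambda v^q-M^q)+\frac{v^j}{d}-\lambda M^j=(\lambda v^q-M^q)-\lambda Y^j+O(\omega^9s).\tag{10}$$

If $j$ has no superior, then $H^j(m)=-\lambda Y^j+O(\omega^9s)$. In either case $H^j(m)=O(\omega^3s)$.

Over a block every $m$ moves by $O(\eta)$, and every $\theta$ by $O(\eta^2)$. Agent $j$ is not unlucky, and it starts with $|m^j|\le3\omega^2$. Summing (9) over the block therefore gives

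$$\Delta z^j=\eta_n\big(H^j(m)+O(\eta)\big).\tag{11}$$

Set aside the $O(\eta)$ term for the moment, and write a dot for $\Delta/\eta_n$. Then (10) gives

$$
\begin{aligned}
\dot Y^i&=-Y^i+\lambda v^i+O(\omega^6s),\\
\dot X^i&=-\lambda^2X^i-\lambda(W^i-\overline W)+O(\omega^9s),\\
\dot W^i&=-W^i+O(\omega^6s).
\end{aligned}
$$

Here $\overline W$ is the average of $W^j$ over the sound members of the team to which $i$ belongs, or zero if $i$ has no superior. The first line averages (10) over $i$'s sound subordinates. In the second, the term $\lambda v^q-M^q$ is common to all teammates and cancels, and we substitute $Y^j=\lambda z^j+W^j$. The third subtracts $\lambda H^i=O(\omega^6s)$ from the first and uses $v^i=z^i+O(\omega^6s)$.

Dividing by the scales, each gauge $w$ satisfies

$$\dot w=-\kappa(w-b),\qquad\kappa\in\{1,\lambda^2\},\qquad|b|\le s/2+O(\omega s).$$

Fix $\omega$ so that $|b|\le2s/3$. Restoring the $O(\eta)$ term changes $b$ by $O(\eta\omega^{-8})$, which is at most $\sigma/12$ for small $\eta$. The new value of the gauge is then at most

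$$(1-\eta_n\kappa)s+\tfrac34\eta_n\kappa s\le(1-\eta\lambda^2/4)s$$

in size. ◊

**Proof of Theorem 3.** Lemma 3 provides the hierarchy. Initially $|z^j|\le2\omega^6$ for all $j$, so every gauge is at most 1 in size. By Lemma 5 with $s=1$, this remains true at every block boundary.

Choose $n_0$ with $(1-\eta\lambda^2/4)^{n_0}\le\sigma$. By Lemma 4, for large $C$ there is probability at least $1-e^{-cC}$ that all agents within distance $3n_0+3$ of $i$ are sound. On this event all agents within distance $3n_0+1$ are regular.

Apply Lemma 5 inductively for $j=1,\dots,n_0$. At every boundary $t_n$ with $n\ge j$, the gauges within distance $3(n_0-j)+1$ of $i$ have size at most

$$\max\{\sigma,\ (1-\eta\lambda^2/4)^j\}.$$

Thus $|v^i|\le|z^i|\le2\omega^2$ at every boundary, and $|v^i|\le2\omega^2\sigma$ at every boundary from $t_{n_0}$ on. Between boundaries $v^i$ moves by $O(\eta)$. For small $\eta$ the theorem follows, with $\ell=2\eta n_0$. ◊

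### C. The Criterion

**Proof of Theorem 1.** *(a) implies (b), for every $\nu$ in the range, and (c).* Use the local game (4) with $\theta=0$ and $m_1=0$, and apply Theorem 3. Repeating one action forever drives $|m^i_t|$ to 1. So for $\nu>0$, each agent has $P\{\tau_i=\infty\}\ge1-e^{-cC}$. For $\nu=0$, a run of $\lceil2(C+1)\rceil$ repetitions already makes $|m^i|>\frac12$. So $\tau_i\ge e^{cC}-O(C)$ with probability at least $1-e^{-cC}$, which gives (c) with a smaller constant.

*(a) implies (d).* In the same game, (2) reads $\dot z^i=H^i(m)$. Its solutions satisfy (11) over time intervals of length $\eta$, with every agent regular. The proof of Lemma 5 therefore applies. From any start with $\sup_i|m^i|\le\omega^6$, all gauges are at most $\sigma$ in size after $n_0$ intervals, and remain so at the end of each later interval. Since $\sigma$ and then $\eta$ can be taken arbitrarily small, the solutions converge uniformly to the equilibrium $m=0$.

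*(b) or (c) implies (a).* On an amenable network, Theorem 2(i) gives for each $T$ an agent with $P\{\tau_i>T\}\le2\cdot4^{-n_T}$. Letting $T\to\infty$ rules out (b). Taking $\nu=0$ and $T=2L_T+1=O(C^2\log C)$ rules out (c).

*(d) implies (a).* Suppose the network is amenable and $p^*$ is a stable mixed equilibrium. Use the coordinates

$$z^i(a)=\log\frac{p^i(a)}{p^i(1)}-\log\frac{p^{*i}(a)}{p^{*i}(1)},\qquad a\ne1.$$

Then (2) becomes $\dot z^i(a)=\phi^i(a)-\phi^i(1)$. The right side is bounded by $\overline\Phi$, does not involve $z^i$, and depends only on agents within network distance $R$. It has a uniform sup-norm Lipschitz constant $K'$. By stability, there are $r,T>0$ such that the flow for time $T$ carries the cube $\|z\|_\infty\le r$ into the cube $\|z\|_\infty\le r/4$.

For a finite set $\Lambda$, consider the finite system obtained by holding $z^j=0$ outside $\Lambda$. Its divergence is zero, so it preserves volume. Compare it with the full system from the same starting point. Let $e_j(t)$ be the largest discrepancy among agents at distance at least $jR$ from the complement of $\Lambda$. For $t\le T$,

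$$e_0(t)\le2\overline\Phi T,\qquad e_j(t)\le K'\int_0^te_{j-1}(s)\,ds.$$

Hence $e_j(T)\le2\overline\Phi T(K'T)^j/j!$. This is at most $r/4$ for some $j$ that does not depend on $\Lambda$.

The finite system therefore carries its cube of half-side $r$ into a box. The half-sides of the box are $r/2$ for agents at distance at least $jR$ from the complement, and $r+\overline\Phi T$ for the rest. Along a Følner sequence the rest are a vanishing fraction of $\Lambda$. The box then eventually has smaller volume than the cube, which is a contradiction. ◊

## REFERENCES

Arthur, W.B. 1990. "A Learning Algorithm that Mimics Human Learning." Working paper, Stanford University and Santa Fe Institute.

Bansal, N. and J. Spencer. 2020. "On-line Balancing of Random Inputs." *Random Structures and Algorithms*, 57, 879-891.

Bartholdi, L. 2010. "Gardens of Eden and Amenability on Cellular Automata." *Journal of the European Mathematical Society*, 12, 241-248.

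Berestycki, H., A. Kiselev, A. Novikov and L. Ryzhik. 2010. "The Explosion Problem in a Flow." *Journal d'Analyse Mathématique*, 110, 31-65.

Block, J. and S. Weinberger. 1992. "Aperiodic Tilings, Positive Scalar Curvature, and Amenability of Spaces." *Journal of the American Mathematical Society*, 5, 907-918.

Börgers, T. and R. Sarin. 1997. "Learning Through Reinforcement and Replicator Dynamics." *Journal of Economic Theory*, 77, 1-14.

Cauvin, P.-L., D. Legacci and P. Mertikopoulos. 2025. "The Impact of Uncertainty on Regularized Learning in Games." arXiv:2506.13286.

Eshel, I. and E. Akin. 1983. "Coevolutionary Instability of Mixed Nash Solutions." *Journal of Mathematical Biology*, 18, 123-133.

Flokas, L., E.V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras. 2020. "No-Regret Learning and Mixed Nash Equilibria: They Do Not Mix." *Advances in Neural Information Processing Systems*, 33.

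Giannou, A., E.V. Vlatakis-Gkaragkounis and P. Mertikopoulos. 2021. "Survival of the Strictest: Stable and Unstable Equilibria under Regularized Learning with Partial Information." arXiv:2101.04667.

Hall, M. 1948. "Distinct Representatives of Subsets." *Bulletin of the American Mathematical Society*, 54, 922-926.

Hopkins, E. and M. Posch. 2005. "Attainability of Boundary Points under Reinforcement Learning." *Games and Economic Behavior*, 53, 110-125.

Hutchcroft, T., O. Rospuskova and O. Tamuz. 2026. "Local Coordination and the Geometry of Social Networks." arXiv:2602.12571.

Lamberton, D., G. Pagès and P. Tarrès. 2004. "When Can the Two-Armed Bandit Algorithm Be Trusted?" *Annals of Applied Probability*, 14, 1424-1454.

Lyons, T.J. and W. Zheng. 1988. "A Crossing Estimate for the Canonical Process on a Dirichlet Space and a Tightness Result." *Astérisque*, 157-158, 249-271.

Nair, G.N. and R.J. Evans. 2004. "Stabilizability of Stochastic Linear Systems with Finite Feedback Data Rates." *SIAM Journal on Control and Optimization*, 43, 413-436.

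Nicole, R., P. Sollich and T. Galla. 2017. "Stochastic Evolution in Populations of Ideas." *Scientific Reports*, 7. arXiv:1609.04443.

Posch, M. 1997. "Cycling in a Stochastic Learning Algorithm for Normal Form Games." *Journal of Evolutionary Economics*, 7, 193-207.

Ritzberger, K. and J.W. Weibull. 1995. "Evolutionary Selection in Normal-Form Games." *Econometrica*, 63, 1371-1399.

Spencer, J. 1977. "Balancing Games." *Journal of Combinatorial Theory B*, 23, 68-74.

Whyte, K. 1999. "Amenability, Bilipschitz Equivalence, and the von Neumann Conjecture." *Duke Mathematical Journal*, 99, 93-112.

Zhang, H., S. Du and R. Dong. 2026. "A Controllability Perspective on Steering Follow-the-Regularized-Leader Learners in Games." arXiv:2603.27081.
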